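# A Dichotomy for Minimum Constraint Satisfaction with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which minimum constraint satisfaction problems become approximable given predictions that are only ε-correlated with an optimal solution. The classification covers every finite constraint language on every finite domain. If the language cannot express an addition (Boolean OR, or addition in an abelian group), then the edge predictions of Aamand, Chen, Gollapudi, Silwal and Wu (ICML 2025) give a poly(1/ε)-approximation. One prediction per variable then gives a polylogarithmic approximation. This class includes problems that are hard to approximate within $2^{\log^{1-\delta}N}$ without predictions. For every other language, that hardness persists with predictions of small constant bias.

## 1 Introduction

Cohen-Addad et al. (2024) showed that noisy hints about an optimal solution suffice to beat the Goemans–Williamson ratio for MaxCut. Aamand et al. (2025) attached the hints to edges and obtained gains for Vertex Cover, Set Cover, Independent Set and MaxCut. They asked how powerful edge predictions are, and whether a general framework for using them exists.

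We study this question for Min-CSP(Γ): given constraints from a fixed finite set Γ of relations, violate as few as possible. Examples are Min UnCut, Min 2CNF Deletion, Unique Games, Label Cut, Min Horn Deletion and Nearest Codeword. We pursue three directions.

> *Exactly which problems gain a constant-factor approximation from arbitrarily weak edge predictions?*

> *Does a single algorithm handle all of them?*

> *Does the boundary move if each variable is predicted only once?*

| Language | Without predictions | Edge predictions | Vertex predictions | Reference |
|---|---|---|---|---|
| Not additive | can be hard within $2^{\log^{1-\delta}N}$ | $\mathrm{poly}(1/\varepsilon)$ | $\mathrm{poly}(\log N/\varepsilon)$ | Theorem 4.1 |
| Additive | hard within $2^{\log^{1-\delta}N}$ | still hard | still hard | Theorem 6.1 |

*Table 1: Our results. $N$ is the input size. Hardness with predictions holds for all sufficiently small constant ε.*

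**Our Contributions.** We use the following models.

**Definition 1.1 (Prediction Models).** Fix an assignment $x^*$ over the domain $D$. An *ε-prediction* of a variable $v$ equals $x^*_v$ with probability ε and is uniform in $D$ otherwise. In the *edge model*, each constraint supplies an ε-prediction of each of its variables. In the *vertex model*, each variable has one. Predictions are independent, and ε is known.

For Boolean $D$ these are the models of the two papers above, with accuracy $1/2+\varepsilon/2$.

**Direction 1:** The boundary is the ability to add.

**Definition 1.2.** Let $G$ be $(\{0,1\},\vee)$ or a nontrivial finite abelian group, written additively. The language Γ is *additive* if, for some such $G$ and some surjection $\pi:S\to G$ from a subset of the core of Γ, the relation
$$R_+=\{(x,y,z)\in S^3:\pi(x)+\pi(y)=\pi(z)\}$$
is preserved by all idempotent polymorphisms of the core.

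**Theorem 1.3.** *Assume $NP\ne RP$. Then Min-CSP(Γ) has a constant-factor approximation in the edge model for every $\varepsilon>0$ if and only if Γ is not additive.*

Addition lets an instance split a value into many shares, so that noisy views of the shares reveal almost nothing. The theorem says that this is the only obstacle.

Every language solvable in linear Datalog is non-additive (Larose and Tesson, 2009). This covers 2SAT, Unique Games on a fixed alphabet, and all languages with a near-unanimity polymorphism (Barto et al., 2012).

**Direction 2:** One algorithm handles every non-additive language.

> 1. While the instance is unsatisfiable, refute it by chains of implications nested to constant depth.
> 2. Use the predictions to find a short window of the chain where $x^*$ passes from true to false.
> 3. Branch over the window and recurse into the nested chains.
> 4. Delete the few constraints reached. One of them is probably violated by $x^*$.

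*Figure 1: The framework.*

Two difficulties arise.

- *Existence of refutations.* Step 1 needs a structure theorem for all non-additive languages (Theorem 5.1).
- *Adaptivity.* Each chain depends on earlier deletions, and hence on the noise. A union bound would lose logarithmic factors.

**Direction 3:** In the vertex model, the same boundary separates polylogarithmic from almost polynomial ratios.

Minimum Label $s$–$t$ Cut shows the size of the gain. Its vertices take values in $\{s,t\}$ and its labels in $\{\text{on},\text{off}\}$. An edge forces its ends to agree when its label is on. Unary constraints require $s$, $t$ or "on", and hard constraints are repeated. Unsatisfiability is a reachability condition, so the language is in linear Datalog. The problem is NP-hard to approximate within $2^{\log^{1-\delta}N}$ (Zhang et al., 2011), yet one weak prediction per variable gives a polylogarithmic ratio.

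The exponents in our ratios depend on Γ and are large. We leave open whether the vertex model admits a constant ratio for every non-additive language.

**Organization.** Section 2 gives definitions and Section 3 reviews earlier work. Section 4 presents the algorithm, Section 5 the structure theorem, and Section 6 the hardness result. The appendices contain the deferred proofs.

## 2 Preliminaries

Let $q=|D|$. An instance is a multiset of constraints on $n$ variables, so polynomially bounded weights are allowed as multiplicities. Its size is $N$, and $\mathrm{cost}(x)$ counts the constraints violated by $x$. Hidden constants depend on Γ.

We assume that Γ is a core, meaning that its endomorphisms are automorphisms. This loses nothing. Retracting onto the core never increases cost, and our algorithm only estimates events $x^*_v\in A$, which pull back along the retraction.

Let $\mathbf D$ be the algebra of idempotent polymorphisms of Γ. A *subuniverse* is a subset closed under the operations, and $\mathrm{Sg}$ denotes the generated subuniverse. A *polynomial* is a term with some arguments fixed to constants.

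**Admissible instances.** An *admissible algebra* has at most $q$ elements and an idempotent operation for each term operation of $\mathbf D$. It must satisfy all identities of $\mathbf D$ of the form $f(x_{i_1},\dots,x_{i_k})=f'(x_{j_1},\dots,x_{j_l})$.

An *admissible instance* gives each variable $v$ an admissible domain $B_v$. Its relations have any positive arity and are subuniverses of the products of the domains. Instances over Γ are admissible. We use the following terms.

- $I|C$ is the instance $I$ restricted to subuniverses $C_v$. *Pinning* a variable restricts it to a singleton.
- An instance is *subdirect* if every relation projects onto each of its domains.
- It is a *tree* if its incidence graph is a tree.
- A *cover* of $I$ is an instance whose variables map to those of $I$, preserving domains and constraints.
- An instance is *arc consistent* if it has a subdirect restriction with nonempty domains. Equivalently, all its finite tree covers are satisfiable.

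If Γ is not additive, then the variety of $\mathbf D$ omits the unary, affine and semilattice types. Otherwise $\mathbf D$ would have a nontrivial factor that is a two-element set, an affine algebra or a two-element semilattice (Szendrei, 1992; Valeriote, 2009), and each of these preserves an addition. We use three known consequences.

**Fact 2.1.** *Suppose Γ is not additive.*

1. *(Jovanović et al., 2016) $\mathbf D$ has a term $w$ satisfying*
$$w(yxxx)=w(xyxx)=w(xxyx)=w(xxxy)=w(yyxx)=w(yxyx)=w(xyyx).$$
2. *(Hobby and McKenzie, 1988, Chapters 2 and 4) In a finite simple algebra of the variety, any two elements are joined by a sequence of overlapping pairs, each carrying polynomials that act on it as meet and join.*
3. *(Kozik, 2021) An admissible instance with nonempty domains is satisfiable if it is arc consistent after pinning any one variable to any of its values.*

**The refutation game.** Spoiler and Duplicator play on an admissible instance. A *position* is a set of kept (variable, value) pairs, initially empty. In each round Spoiler makes one of two moves.

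- He names a sequence of at least two variables. She answers with a domain value for each entry, and he keeps two consecutive entries.
- He names a constraint. She answers with a tuple of its relation, and he keeps one entry.

Spoiler wins if she cannot answer, or if two kept pairs give one variable different values. Otherwise she *survives*. She always survives on a satisfiable instance.

A *literal* $(v,A)$ asserts that $x_v\in A$.

**Lemma 2.2 (Chains).** *Spoiler wins from position σ in $r$ rounds, starting with a sequence, if and only if there is a* chain *of distinct literals $(v_1,A_1),\dots,(v_L,A_L)$ such that:*

- *$A_1=B_{v_1}$ and $A_L=\varnothing$;*
- *he wins in $r-1$ rounds from $\sigma\cup\{(v_i,a),(v_{i+1},b)\}$ whenever $a\in A_i$ and $b\notin A_{i+1}$.*

*Proof.* Every answer to a chain passes from a true literal to a false one, and he keeps that pair. Conversely, take a winning sequence. Let $A_{i+1}$ consist of the values $b$ such that she survives with $(v_i,a),(v_{i+1},b)$ for some $a\in A_i$. The last set is empty. Now shortcut repeated literals. ∎

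Thus sequences of length at most $2^qn$ suffice. For instances over Γ and fixed $r$, winning moves and chains can be computed in polynomial time, by reachability among literals.

## 3 Related Work

**Predictions.** Besides the two papers above, Braverman et al. (2024) study Independent Set with vertex predictions. Ghoshal et al. (2025) give algorithms for Max-Cut and linear equations with advice. They also prove lower bounds for linear equations, assuming the Exponential Time Hypothesis and linear-size PCPs. Dong et al. (2026) treat Boolean Max-CSPs in streams. Maximization guarantees give no ratio for the number of violated constraints.

**Min-CSP without predictions.** Khanna et al. (2001) classified the Boolean case. Min UnCut and Min 2CNF Deletion have $O(\sqrt{\log n})$-approximations (Agarwal et al., 2005), and a recent preprint shows that every constant ratio is NP-hard for Min UnCut (OpenAI, 2026). For languages with equality, a constant ratio requires a near-unanimity polymorphism (Dalmau et al., 2018). Dalmau et al. (2019) give robust algorithms with polynomial loss for near-unanimity languages.

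**Path-like refutations.** These were known for majority languages (Dalmau and Krokhin, 2008) and near-unanimity languages (Barto et al., 2012). Larose and Tesson (2009) conjectured them for all non-additive languages. Theorem 5.1 is the game form of that statement that our algorithm needs. We know of no published proof, so we prove it in full as a tool. Lemma B.1 is an analogue of the directed Jónsson terms of Kazda et al. (2018).

**Techniques.** Our treatment of adaptivity follows Dwork et al. (2015) and Feldman and Steinke (2018). The vertex-model oracle adapts Hardt and Rothblum (2010), with per-record budgets as in Kaplan et al. (2021). Splitting a sample into weaker ones is the cloning idea used by Brennan et al. (2019). The hardness proof combines the equations of Arora et al. (1997), the expander replacement of Papadimitriou and Yannakakis (1991), and hidden paths in the spirit of Arias-Castro et al. (2008).

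## 4 The Approximation Algorithm

**Theorem 4.1.** *Suppose Γ is not additive. For every $x^*$, Algorithm 1 runs in time $\mathrm{poly}(N,1/\varepsilon)$ and returns an assignment of expected cost at most $\alpha\cdot\mathrm{cost}(x^*)$. Here $\alpha=(2/\varepsilon)^{O(1)}$ in the edge model and $\alpha=(2\log N/\varepsilon)^{O(1)}$ in the vertex model.*

*Remark.* Predictions with $\varepsilon=N^{-2}$ can be simulated by uniform noise. So for Label Cut, the edge-model ratio cannot be improved to $2^{\log^{1-\delta}(1/\varepsilon)}$ within this running time unless $NP=RP$.

Let $d$ be the constant of Theorem 5.1, so Spoiler wins every unsatisfiable instance in $d$ rounds. Let $K_0$ be given by Lemma 4.3, and at least a large constant. Set $M_1=1$. Let $K_j$ be the least power of two that is at least $\max(K_0,M_j^{32})$, and set $M_{j+1}=3q^2K_jM_j$.

```
Algorithm 1: LearnedMinCSP
  while Spoiler wins the current instance in d rounds:     (one phase)
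      Explore(∅, 1)
      delete the marked constraints, the exhausted constraints,
        and one arbitrary constraint; drop isolated variables
  return a solution of the remaining instance

Explore(σ, j):
  if σ gives some variable two values: return
  compute a move that wins from σ in d−j+1 rounds
  if it names a constraint:
      mark the constraint
      for each variable v in it and each value a such that
        Spoiler wins from σ+(v,a) in d−j rounds:
          Explore(σ+(v,a), j+1)
  else:
      W ← Search(its chain, K_j)
      for all consecutive i, i+1 in W, a ∈ A_i and b ∉ A_{i+1}:
          Explore(σ+(v_i,a)+(v_{i+1},b), j+1)
```

**Algorithm.** Search pads the chain with true literals on the left and false literals on the right. The *value* of an interval is the fraction of its literals that $x^*$ satisfies. A *$K$-query* asks for the value of an interval of length $K$. The *score* of two adjacent intervals with values $\mu,\mu'$ is
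$$\max(0,\ \tfrac12-\mu,\ \mu'-\tfrac12).$$

Search starts with two adjacent intervals whose length is the least power of two that is at least $\max(K_j,2L)$. The second begins at the first literal of the chain, so the score is 0. Search then repeatedly halves both intervals, queries the four parts, and keeps the adjacent pair of least estimated score. It returns the pair when the length is $K_j$.

In the edge model, each variable is read from one prediction in a constraint that is still present. A constraint is *exhausted* once, for some $K$, more than $K^{3/2}$ $K$-queries have read one of its predictions. In the vertex model nothing is exhausted.

The final solution is found by pinning variables one at a time, using the game to test satisfiability.

**Analysis.** A phase makes at most $M_j$ calls of index at most $j$. It therefore makes at most $4K^{1/32}$ $K$-queries, and none with $K<K_0$. We need two lemmas.

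**Lemma 4.2 (Progress).** *If the total absolute error of the answers in a phase is below $1/4$, then the phase marks a constraint violated by $x^*$.*

**Lemma 4.3 (Adaptive Queries).** *Let $m_K$ be the number of $K$-queries in the whole run, and $\mathrm{err}_K$ their total absolute error. The queries can be answered in polynomial time so that, for all $K\ge K_0$,*
$$\mathbb E[\mathrm{err}_K]\le K^{-1/16}\,(\mathbb E[m_K]+1).$$
*Here $K_0=(2/\varepsilon)^{O(1)}$ in the edge model and $K_0=(2\log N/\varepsilon)^{O(1)}$ in the vertex model.*

Lemma 4.3 is proved in Appendix A.

*Proof of Theorem 4.1.* We may assume the instance is unsatisfiable, so the number $T$ of phases lies between 1 and $N$. Summing over powers of two, the expected total error is at most
$$\sum_{K\ge K_0}K^{-1/16}\big(4K^{1/32}\,\mathbb E[T]+1\big)\le \mathbb E[T]/8 .$$
So in expectation at most $\mathbb E[T]/2$ phases have error $1/4$ or more. Every other phase deletes a constraint violated by $x^*$. Hence $\mathbb E[T]\le2\,\mathrm{cost}(x^*)$.

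The number of exhausted constraints is at most $T\sum_{K\ge K_0}4K^{1/32}\cdot K/K^{3/2}\le T$. Thus at most $(M_d+2)T$ constraints are deleted, and $M_d=K_0^{O(1)}$. The output satisfies all the others. ∎

*Proof of Lemma 4.2.* Suppose the current pair has score η. One half of the left interval has value at least $1/2-\eta$, and one half of the right interval has value at most $1/2+\eta$. Between these two, inclusive, some adjacent pair has score at most η.

Each step therefore raises the score by at most twice its largest error, and the final score is below $1/2$. So the left interval contains a true literal and the right one a false literal. The window thus contains a true literal followed by a false one.

Now take a call whose position agrees with $x^*$. If it uses a chain, one of its branches also agrees with $x^*$. The same holds if it names a constraint that $x^*$ satisfies, since the tuple of $x^*$ is a legal answer. A position agreeing with $x^*$ is not already won, so within $d$ rounds we reach a violated constraint. ∎

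## 5 Refutations of Constant Depth

**Theorem 5.1.** *If Γ is not additive, there is a $d$ such that Spoiler wins every unsatisfiable admissible instance in $d$ rounds.*

**Analysis.** We induct on the largest domain size $s$. Let $d'\ge1$ be the bound for domains of size less than $s$. For empty domains one round suffices. We use three observations.

**(O1)** A win for Spoiler on a cover of $I$ gives a win on $I$. Smaller domains and extra kept pairs only help him.

**(O2)** A strategy for Duplicator is a table of answers indexed by Spoiler's past moves. Surviving $r$ rounds means that certain tuples lie in relations and certain entries are equal. So the surviving strategies form a subuniverse of a product of domains.

**(O3)** Suppose he wins in $r$ rounds from $\{(v,c)\}$ whenever $c\notin C_v$. Then restricting to $C$ costs her at most $r$ rounds, since he can keep her first answer outside $C$. We use two cases.

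- If $c$ is missing from the projection of a relation on $v$, then $r=1$.
- Suppose the instance is a restriction of a subdirect tree $T$ with $p$ pinned to $a$, and no solution of $T$ has $p=a$ and $v=c$. Then $r=2$. He names the path from $p$ to $v$. If her answer ends in $c$, some consecutive pair fails to extend to the constraint joining it, because side branches always extend. He keeps that pair and names that constraint.

A constraint with scope $(v_i)$ and relation $S$ is *$r$-enforceable in $I$* if Spoiler wins $I|C$ in $r$ rounds whenever $S\cap\prod_i C_{v_i}=\varnothing$.

**Lemma 5.2 (Simulation).** *Let $I'$ be an admissible instance on some of the variables of $I$, with the same domains. Suppose its constraints are $r$-enforceable in $I$, where $r\ge1$. If Spoiler wins $I'$ from a position in $r'$ rounds, then he wins $I$ from it in $rr'$ rounds.*

*Proof.* Induct on $r'$. Sequence moves are copied. Suppose he names a constraint $S$ of $I'$. Let $C_v$ be the set of values $c$ such that she survives $r'-1$ more rounds of $I'$ after $(v,c)$ is kept. By (O2) these are subuniverses, and $S$ misses their product. In $I$ he follows his strategy for $I|C$. Within $r$ rounds he either wins or keeps a value outside $C$. ∎

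**Lemma 5.3 (Pinning).** *Let $Y$ be a set of variables of $I$ whose domains have size less than $s$. If Duplicator survives $d'r$ rounds on $I$, then all of $Y$ can be pinned so that she survives $r$ rounds.*

*Proof.* By Lemma 2.2 her strategy tables are finite. Project her surviving $r$-round strategies onto the entries whose variable lies in $Y$. This gives a constraint $S$ on $Y$, with repeated variables. It is $r$-enforceable, since a surviving strategy for $I|C$ gives a tuple of $S$ inside $C$.

The instance on $Y$ with the single constraint $S$ is satisfiable. Otherwise he would win it in $d'$ rounds, and so win $I$ in $d'r$ rounds. A solution is a surviving strategy that gives each variable of $Y$ a fixed value. ∎

Let $F$ be the algebra of term operations of $\mathbf D$ in the variables $x,y_1,\dots,y_q$. An *$m$-block term* is a term operation $f(x;Y_1,\dots,Y_m)$ in which each block $Y_i$ has $q$ variables.

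- A *specialization* of $f$ keeps the first argument $x$ and substitutes variables from $x,y_1,\dots,y_q$ for the others.
- It is *blanked* if some block becomes entirely $x$.
- The *diagonal* of $f$ puts $(y_1,\dots,y_q)$ in every block.

For a subuniverse $H$ of $F$, let $H^+$ consist of those $u\in F$ that are, for every $m$, the diagonal of an $m$-block term whose blanked specializations all lie in $H$. Set $F_0=\{x\}$ and $F_{\rho+1}=F_\rho^+$.

**Lemma 5.4 (Filtration).** *$F_h=F$ for some $h$.*

**Lemma 5.5 (Trees).** *There is a $t$ such that Spoiler wins, in $t$ rounds, every unsatisfiable tree instance whose domains have size at most $s$.*

Lemma 5.4 is proved in Appendix B.

*Proof of Theorem 5.1.* Let $I$ be unsatisfiable. For each variable $v$ and each finite tree cover $J$, form a constraint on $v$ and the images of the variables of $J$. Its tuples are the pairs $(a,z)$ where $z$ solves $J$ and gives every copy of $v$ the value $a$.

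This constraint is $(t+1)$-enforceable. Spoiler asks for the value $a$ of $v$, and then applies Lemma 5.5 to $J|C$ with the copies of $v$ pinned to $a$.

Suppose these constraints were jointly arc consistent, with domains $C$. Then $I|C$ would be arc consistent under every single pin, and so satisfiable by Fact 2.1(3). Hence they have an unsatisfiable finite tree cover. By Lemmas 5.5 and 5.2, Spoiler wins $I$ in $t(t+1)$ rounds. ∎

*Proof of Lemma 5.5.* Call a subuniverse $A$ of $B$ a *ρ-ideal* if $u(a,b_1,\dots,b_q)\in A$ for all $u\in F_\rho$, $a\in A$ and $b_i\in B$. We prove the following by downward induction on ρ.

> **P(ρ).** There is a $t_\rho$ with this property. Let $T$ be a subdirect tree with domains of size at most $s$, and let each $A_v$ be a ρ-ideal of $B_v$. If Duplicator survives $t_\rho$ rounds on $T|A$, then $T|A$ is satisfiable.

Each use of (O3) or Lemma 5.3 loses a bounded number or a bounded factor of rounds. So we simply say that she *survives*, starting from enough rounds for all later steps.

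*P(0) implies the lemma.* Take a tree on which she survives. Let $Y$ be the set of variables onto whose domain some relation fails to project. Shrink their domains by (O3) and pin them by Lemma 5.3. Split each into one leaf per occurrence, whose domain is the projection of the original relation. The components are subdirect trees, and the pins are 0-ideals. By P(0) each component has a solution respecting the pins, and these solutions combine.

*P(h) holds.* Since $y_1\in F_h$, an $h$-ideal is empty or the whole domain. A subdirect tree with nonempty domains is satisfiable.

Now assume P(ρ+1), and suppose she survives on $T|A$.

*Step 1: retract.* An *endomorphism* is a family of maps $B_v\to B_v$ preserving each relation of $T$ and each $A_v$. Choose an idempotent endomorphism $e$ of least total image size. Replace the domains, relations and ideals by their images, and each operation $f$ by $e\circ f$.

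The result is admissible and subdirect, and the images of the $A_v$ are ρ-ideals. She survives by applying $e$ to her answers. Solutions of the result solve $T|A$. So we may assume that every endomorphism is bijective.

*Step 2: pin the sources.* A *source* is a variable $p$ with $A_p\ne B_p$. We may assume there is one. Since $|A_p|<s$, Lemma 5.3 pins all sources to values $a_p$.

Let $C_p\subseteq A_p$ be the orbit of $a_p$ under the endomorphisms. It is a subuniverse, because endomorphisms are closed under pointwise operations. It is also a ρ-ideal. Indeed, any $b_1,\dots,b_q\in B_p$ extend to solutions $z^1,\dots,z^q$ of $T$, and $u(\cdot,z^1,\dots,z^q)$ is an endomorphism for $u\in F_\rho$.

Put $C_v=B_v$ for the other variables. We show that $T|C$ is satisfiable. Root $T$ at a source. Let $G_v$ be the set of values of $v$ that extend to a solution of $T|C$ on the subtree below $v$.

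*Step 3: free variables.* Call $v$ *free* if, for every source $p$ and every $b\in B_v$, some solution of $T$ has $v=b$ and $p=a_p$. Sources are not free. Since endomorphisms are bijective, a free variable has the same property with any element of $C_p$ in place of $a_p$.

We claim that $G_v$ is a $(\rho+1)$-ideal when $v$ is free. Let $u\in F_{\rho+1}$ and $b_1,\dots,b_q\in B_v$, and let $z$ solve $T|C$ below $v$. Take a block term $f$ witnessing $u\in F_\rho^+$, with one block for each source below $v$. (If there are none, then $G_v=B_v$.)

For each such source $p$ and each $i$, choose a solution of $T$ with $v=b_i$ and $p=z_p$. Apply $f$ with $z$ as first argument and these $q$ solutions in block $p$. The result solves $T$ below $v$, and its value at $v$ is $u(z_v,b_1,\dots,b_q)$.

At a source $p$, the first argument and all of block $p$ equal $z_p$. Since $|B_p|\le q$, the value there is a blanked specialization evaluated at $x=z_p$. That specialization is in $F_\rho$, so the value lies in $C_p$. This proves the claim.

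*Step 4: pin twice more.* Let $Y_1$ be the set of non-free variables. Their domains shrink by (O3), so Lemma 5.3 pins them.

Restrict every relation by these pins. Let $Y_2$ be the set of free variables onto whose domain some restricted relation fails to project. Shrink and pin these as well. Write $a_v$ for the pins on $Y=Y_1\cup Y_2$.

*Step 5: solve from the bottom up.* We show that $a_v\in G_v$ for all $v\in Y$. At the root this finishes the proof.

Split each variable of $Y$ into one leaf per occurrence, which cuts $T$ into pieces. Consider a piece with top leaf $v$, and assume $a_w\in G_w$ for its lower leaves $w\in Y$.

Restrict its relations by the pins on $Y_1$ only, and give each leaf from $Y$ the projection of its relation as domain. By the definition of $Y_2$, this is a subdirect tree. Next cut each domain to the values occurring in solutions with $v=a_v$. The tree stays subdirect. Finally, restrict each lower leaf $w\in Y_2$ to the intersection of its domain with $G_w$. By Step 3 this is a $(\rho+1)$-ideal.

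She survives on the piece with all its pins, by (O1). She survives the cut, by (O3). Relaxing $a_w$ to $G_w$ only helps her. So P(ρ+1) gives a solution of the piece with $v=a_v$ and every lower leaf $w\in Y$ in $G_w$.

This solution extends below those leaves. Doing this for every piece hanging from $v$ gives $a_v\in G_v$. ∎

## 6 Hardness for Additive Languages

**Theorem 6.1.** *If Γ is additive, there is an $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, in either model, even when $x^*$ is optimal. No polynomial-time algorithm has a constant ratio unless $NP=RP$. For any $\delta>0$, none has ratio $2^{\log^{1-\delta}N}$ unless NP has randomized quasi-polynomial time algorithms.*

Together with Theorem 4.1, this proves Theorem 1.3.

**Construction.** We start from Label Cover on a left-regular bipartite graph $(U,V,E)$ with projections $\phi_e$. It is NP-hard to distinguish value 1 from value below $1/g$, for every constant $g$. For any $\delta'>0$ it is quasi-NP-hard with $g=2^{\log^{1-\delta'}N'}$, where $N'$ is the instance size (Arora et al., 1998; Raz, 1998).

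*The addition gadget.* List the $k$ tuples of $R_+$ as rows of a matrix. Its three columns are distinct nonconstant elements of $D^k$. The gadget has variable set $D^k$, and its constraints say that the assignment is a polymorphism. Let $C_0$ be their number.

The three columns serve as the gadget's arguments. Each constant tuple $(a,\dots,a)$ is identified with a *global* variable $\gamma_a$, shared by all gadgets.

If the values of the global variables do not form an automorphism, every gadget is violated. Otherwise we may assume $\gamma_a=a$. The gadget can then be satisfied exactly when its arguments lie in $R_+$: idempotent polymorphisms preserve $R_+$, and projections realize each of its tuples.

Fix $s_0$ with $\pi(s_0)=0$. Among $s\in S$ with $\pi(s)\neq0$, let $s_1$ minimize the least cost of the gadget on $(s,s_0,s_0)$. Call that cost κ, so $1\le\kappa\le C_0$. Put $c=\pi(s_1)$. The constants 0 and $c$ are represented by $\gamma_{s_0}$ and $\gamma_{s_1}$.

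*Stage 1: equations.* For all $u\in U$, $v\in V$, edges $e=uv$ and labels $b$, write over $G$
$$\sum_a x_{u,a}=c,\qquad \sum_b x_{v,b}=c,\qquad \sum_{a\in\phi_e^{-1}(b)}x_{u,a}=x_{v,b}.$$
Using partial sums, reduce these to equations $x+y=z$ and $x=y$, and pins to 0 or $c$. Call the variables $x_{u,a}$ *costly*.

A perfect labeling gives a $\{0,c\}$-valued solution with $|U|$ nonzero costly variables. Conversely, take a solution with at most $g|U|$ of them. Label each $v$ by some $b$ with $x_{v,b}\ne0$, and each $u$ by a random $a$ with $x_{u,a}\ne0$. By Jensen's inequality, this satisfies at least a $1/g$ fraction of the edges in expectation.

*Stage 2: bounded degree.* Repeat each equation $g|U|$ times, and give each occurrence of a variable its own copy. Give each costly variable one further copy, which is now the costly one. Join the copies of each variable by equalities along a constant-degree graph of edge expansion at least 1. Let $n_2$ be the number of resulting variables.

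*Stage 3: shares.* Let $M$ be the least power of two that is at least $(10n_2)^4$. Replace each variable $x$ by shares $x^1,\dots,x^M$. All sums below are computed by balanced binary trees of additions.

- For a pin, require the shares to sum to its value.
- For any other equation, on variables $x_1,\dots,x_l$ with $l\le3$, make a *cell* for each element of $[M]^l$. A cell has $l$ fresh variables obeying the same equation. Require $x_j^i$ to be the sum of the $j$th variables of the cells whose $j$th index is $i$.
- For each share $x^i$ of a costly variable, add the *soft* equation $x^i+0=0$.

Finally write equalities as $x+0=y$, replace each addition by a gadget, and repeat the constraints of each non-soft gadget $C_0$ times.

*Encoding.* Take any $\{0,c\}$-valued assignment of Stage 2, satisfying or not. Choose independent uniform indices $i(x)\in[M]$. Put the value of $x$ on the share $x^{i(x)}$. In each equation, put the values of $x_1,\dots,x_l$ in the cell $(i(x_1),\dots,i(x_l))$. Set all other shares and cells to 0, and let the tree variables be the sums. Represent $0,c$ by $s_0,s_1$, set $\gamma_a=a$, and complete each gadget optimally by a fixed rule.

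**Analysis.** We need two lemmas.

**Lemma 6.2 (Gap).** *If the Label Cover value is below $1/g$, every assignment costs at least $g|U|/3$. If it is 1, every encoding of the solution given by a perfect labeling is optimal, with cost $\kappa|U|$.*

**Lemma 6.3 (Simulating Predictions).** *For $\varepsilon\le\varepsilon_0$, edge predictions of a random encoding of that solution can be sampled within total variation distance $1/10$, without knowing the labeling.*

*Proof of Theorem 6.1.* Vertex predictions are a subset of edge predictions, so consider the edge model. Run an α-approximation on the simulated predictions. If the value is 1, Markov's inequality gives cost at most $2\alpha\kappa|U|$ with probability at least $0.4$. If the value is below $1/g$ and $g>6\alpha\kappa$, this is impossible. The construction has size $\mathrm{poly}(N',g)$, so both claims follow. ∎

*Proof of Lemma 6.2.* Take an assignment of cost $Z<g|U|/3$. Some gadget is satisfied, so we may assume $\gamma_a=a$. Decode each share by π, or as 0 if it lies outside $S$. Decode each Stage 2 variable as the sum of its shares.

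An equation whose gadgets all hold is satisfied, as one sees by summing over its cells. A costly variable whose soft gadgets all hold is 0. So at most $Z$ equations fail, and at most $Z$ costly variables are nonzero.

By expansion, at most $2Z$ copies differ from the plurality value of their Stage 1 variable. Each Stage 1 equation therefore has an unaffected repetition. The plurality values solve Stage 1 with at most $3Z$ nonzero costly variables, so the Label Cover value is at least $1/g$.

An encoding of a perfect labeling costs $\kappa|U|$. To see that this is optimal, fix $u$. Collect the gadgets arising from $\sum_ax_{u,a}=c$, from the equalities among copies of its variables, and from their soft equations. These collections are disjoint for different $u$.

If a non-soft gadget in the collection fails, the collection costs at least $C_0\ge\kappa$. Otherwise some costly share lies in $S$ and has nonzero image, which costs at least κ. ∎

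*Proof of Lemma 6.3.* The simulator encodes the assignment that respects the pins and is 0 elsewhere. We pass to it by changing one unpinned variable $x$ at a time from $c$ to 0. It suffices to show that each change moves the law of the predictions by at most $M^{-1/4}$.

Fix all indices except $i(x)$. Let $P_i$ and $Q_i$ be the product laws of the predictions when $i(x)=i$ and $x$ equals $c$ or 0, respectively. Let $R$ be the law when the shares of $x$, and all cells and internal tree variables of its equations, are 0.

Both $P_i$ and $Q_i$ differ from $R$ only along $O(1)$ tree paths, hence in $O(\log M)$ predictions. For $\varepsilon\le1/2$, each prediction has likelihood ratio at most $1+2q\varepsilon$. So for small $\varepsilon_0$, the function $f_i=(P_i-Q_i)/R$ satisfies
$$\|f_i\|^2_{L^2(R)}\le2(1+2q\varepsilon)^{O(\log M)}\le2\sqrt M .$$

Let $Z_i$ be the set of predictions in gadgets that involve $x^i$ or a variable of a tree rooted at $x^i$. The laws $P_i$ and $Q_i$ differ only on $Z_i$, so integrating $f_i$ over $Z_i$ gives 0. For $i'\ne i$, both $P_{i'}$ and $Q_{i'}$ agree with $R$ on $Z_i$, so $f_{i'}$ does not depend on $Z_i$.

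The $f_i$ are therefore orthogonal. The total variation distance is at most $\frac12\|\frac1M\sum_if_i\|_{L^2(R)}\le M^{-1/4}$. ∎

## A Proof of Lemma 4.3

**Independent copies.** There are $O(\log N)$ query lengths $K=2^k$. We first turn each prediction $z$ into independent $\varepsilon_k$-predictions, one per length, where $\varepsilon_k=\varepsilon/(2qk^2)$.

Let $P_a$ be the desired joint law when the true value is $a$, and let $\bar P$ be the average of the $P_a$. Pointwise,
$$P_a/P_{a'}\ge\prod_k(1-q\varepsilon_k)\ge1-\varepsilon.$$
Hence $(P_z-(1-\varepsilon)\bar P)/\varepsilon$ is a distribution, and a sample from it has law $P_{x^*_v}$.

**Common setup.** Fix $K=2^k$ and put $\Delta=2^q/\varepsilon_k$. The $K$-queries read only the $k$th copies, which we call *sites*. For a literal $\ell=(v,A)$, the quantity
$$y_\ell(z)=\frac{\mathbf 1[z\in A]-(1-\varepsilon_k)|A|/q}{\varepsilon_k}$$
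is an unbiased estimate of its truth value. The *empirical value* of a query averages these estimates, using exact values for the padding. The literals of a chain are distinct, so one site changes the empirical value by at most $\Delta/K$.

Let ω be the transcript of the run. Let $\xi_j$ be the sign of the error of the $j$th $K$-query, and let $n_i$ be the number of $K$-queries that read site $i$. For fixed $x^*$, these are functions of ω. Define
$$\Psi_i(\omega,z)=\sum_j\xi_j\sum_{\ell\text{ in query }j\text{ read from }i}\big(y_\ell(z)-\mathbf 1[x^*\text{ satisfies }\ell]\big).$$
Then $\sum_in_i\le Km_K$, and
$$\mathrm{err}_K\le\sum_j|\text{answer}_j-\text{empirical}_j|+\frac1K\sum_i\Psi_i(\omega,z_i).\tag{1}$$
For fixed ω and a fresh prediction $z$, the variable $\Psi_i(\omega,z)$ has mean 0 and range at most $\Delta n_i$. When bounding $\mathbb E\Psi_i$ we condition on all copies other than $z_i$.

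**Edge model.** Answer with the empirical value plus Gaussian noise of standard deviation $\nu=K^{-1/8}$. The exhaustion rule gives $n_i\le2K^{3/2}$.

By convexity and the chain rule for relative entropy, the mutual information between $z_i$ and ω is at most $\Delta^2\mathbb E[n_i]/(2K^2\nu^2)$. The Donsker–Varadhan inequality and Hoeffding's lemma give, for $\lambda>0$,
$$\lambda\,\mathbb E\Psi_i\le\frac{\Delta^2\,\mathbb E[n_i]}{2K^2\nu^2}+\frac{\lambda^2\Delta^2\,\mathbb E[n_i^2]}{8}.$$
Taking $\lambda=K^{-13/8}$ yields $\mathbb E\Psi_i\le\Delta^2K^{-1/8}\,\mathbb E[n_i]$.

By (1), $\mathbb E[\mathrm{err}_K]\le2\Delta^2K^{-1/8}\,\mathbb E[m_K]$. Since $\Delta=O(k^2/\varepsilon)$, this suffices for a suitable $K_0=(2/\varepsilon)^{O(1)}$.

**Vertex model.** Set
$$\theta=K^{-1/8},\qquad \beta=K^{1/4},\qquad b=\lceil8\Delta^2/\theta^2\rceil,\qquad \Lambda=\lceil\log_2(2^qn)\rceil+1.$$
Each literal has a level, initially 1. It also has an estimate $h_\ell$ and a counter, both initially 0.

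To answer a query, run one test for each level occurring in it and each sign $\tau=\pm1$. Let $Q$ be the query's literals at that level, and let $e=\frac1K\sum_{\ell\in Q}(y_\ell-h_\ell)$. The test *fires* with probability $1/(1+\exp(-\beta(\tau e-\theta)))$.

- If it fires, add $\tau\theta/2$ to $h_\ell$ and 1 to the counter of each $\ell\in Q$. A literal whose counter reaches $b$ moves up a level, with its estimate and counter reset. Then restart the query.
- If no test fires, answer with the empirical value computed from $h$ in place of $y$.
- If some literal passes level Λ, answer 0 from then on.

The transcript includes all test outcomes. Each firing raises a counter, so the number of tests and the size of all answers are at most $\mathrm{poly}(N,K)$. For $K\ge K_0=(2\log N/\varepsilon)^{O(1)}$, events of probability $\mathrm{poly}(N,K)\exp(-K^{1/8}/2)$ therefore contribute at most $K^{-1/16}$ in total to the expectation of (1). We call them negligible.

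*First term of (1).* Outside a negligible event, every firing test has $\tau e\ge\theta/2$ and every other test has $\tau e\le2\theta$. A firing then lowers $\sum_{\ell\in Q}(y_\ell-h_\ell)^2$ by at least $\theta^2K/4$ and raises at most $K$ counters.

Each literal enters a level with $(y_\ell-h_\ell)^2\le\Delta^2$. By the choice of $b$, at most half of the literals entering a level ever leave it. So no literal passes level Λ, and every answer is within $2\theta\Lambda$ of the empirical value.

*Second term of (1).* Changing $z_i$ shifts the argument of the logistic function by at most $\eta=\beta\Delta/K\le1$, and only in tests involving site $i$. This changes the log-probability of firing by at most η. It changes that of not firing by at most $3\eta p$, where $p$ is the firing probability.

Let $X\le2^q\Lambda b$ count the firings among these tests. The process $\exp(\frac12\sum p-X)$ is a supermartingale, so $\sum p\le2X+K^{1/4}$ outside a negligible event.

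Outside that event, changing $z_i$ changes the log-likelihood of ω by at most
$$\zeta=\eta\,(7X+3K^{1/4})=O(\Delta^3\Lambda K^{-1/2}).$$
The law of $z_i$ given ω is then within a factor $e^{\pm2\zeta}$ of its prior. Hence $\mathbb E[\Psi_i\mid\omega]\le O(\zeta)\Delta n_i$.

By (1), the expected error is at most $(2\theta\Lambda+O(\Delta^4\Lambda K^{-1/2}))\,\mathbb E[m_K]+K^{-1/16}$. This suffices for $K\ge K_0$. ∎

## B Proof of Lemma 5.4

We need one additional lemma.

**Lemma B.1.** *Let $B$ be a finite algebra in the variety of $\mathbf D$. Let $H$ be a subuniverse, $g\in H$ and $b\in B\setminus H$. Then some ternary term $t$ satisfies $t(g,b,g)\in H$ and $t(g,g,b)\in H$, but $t(g,b,b)\notin H$.*

*Proof.* Suppose not. Then $R=\mathrm{Sg}\{(g,g,g),(b,b,g),(b,g,b)\}$ satisfies
$$(x,y,z)\in R\ \text{ and }\ y,z\in H\ \Longrightarrow\ x\in H.\tag{2}$$
Call a pair $(a,c)$ with $a\in H$ and $c\notin H$ *linked* if $R$ contains $(a,a,a)$, $(c,c,c)$, $(c,c,a)$ and $(c,a,c)$.

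*A linked pair exists.* Take $w$ from Fact 2.1(1). Let $w_X$ be its value with $b$ at the positions in $X$ and $g$ elsewhere. For disjoint $X,X'$ we have $(w_{X\cup X'},w_X,w_{X'})\in R$.

All singletons give the same value $p$, while $w_{\{1,2,3,4\}}=b$. So $p\notin H$ by (2). Also $w_{\{1,2\}}=p$ and $w_\varnothing=g$. Hence $(g,p)$ is linked.

*A minimal linked pair.* Choose a linked pair $(a,c)$ with $E=\mathrm{Sg}\{a,c\}$ minimal. The relation $R\cap E^3$ contains all constant triples, so the polynomials of $E$ preserve it.

Take any $a'\in E\cap H$ and write $a'=u(a,c)$. The polynomial $u(\cdot,c)$ shows that $(a',c)$ is linked, so this pair generates $E$. Now take any $c'\in E\setminus H$ and write $c'=u'(a',c)$. The polynomial $u'(a',\cdot)$ shows that $(a',c')$ is linked. Thus every such pair is linked and generates $E$.

*The contradiction.* Take a maximal proper congruence of $E$. By idempotence its blocks are proper subuniverses, so no block meets both $H$ and its complement.

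Apply Fact 2.1(2) to the quotient. It gives $a'\in H$, $c'\notin H$ and a polynomial ∧ such that $c'\wedge a'$ and $a'\wedge c'$ lie in the block of $a'$, while $c'\wedge c'$ lies in the block of $c'$. Applying ∧ to $(c',c',a')$ and $(c',a',c')$ contradicts (2). ∎

*Proof of Lemma 5.4.* The map $H\mapsto H^+$ is monotone and sends subuniverses to subuniverses. Also $x\in\{x\}^+$. So the $F_\rho$ increase to a subuniverse $H$ with $H^+=H$. Suppose $H\neq F$.

Call a block term *separating* if all its blanked specializations lie in $H$ but some specialization does not. Some $y_i$ lies outside $H$, and it is a separating one-block term. We show that the number of blocks can be doubled.

Let $f$ be separating, and let Φ be its set of specializations. Apply Lemma B.1 in $F^\Phi$ to the subuniverse $H^\Phi$, with $g=(x)_{\varphi\in\Phi}$ and $b=(\varphi)_{\varphi\in\Phi}$. We obtain a term $t$ with $t(x,x,\varphi),t(x,\varphi,x)\in H$ for all $\varphi\in\Phi$, and $t(x,\varphi,\varphi)\notin H$ for some $\varphi\in\Phi$.

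We claim that $t(x,u,\varphi)\in H$ for all $u\in F_\rho$ and $\varphi\in\Phi$. This holds for $\rho=0$. For $u\in F_{\rho+1}$ with an $m$-block witness $u_m$, consider
$$t\big(x,\ u_m(x;Y_1,\dots,Y_m),\ \varphi(x,Y_1)\big).$$
Its diagonal is $t(x,u,\varphi)$. Its blanked specializations have the form $t(x,u',\varphi')$ with $u'\in F_\rho$ and $\varphi'\in\Phi$, so they lie in $H$ by induction. Hence $t(x,u,\varphi)\in H^+=H$. Symmetrically, $t(x,\varphi,u)\in H$.

It follows that $t(x,f,f')$ is separating, where $f'$ is a copy of $f$ on fresh blocks. It has twice as many blocks as $f$.

Since $F$ is finite, a single $u\notin H$ is a specialization of separating terms with arbitrarily many blocks. In each such term, substitute within each block as that specialization does, using $x$ and the block's own variables. This makes $u$ the diagonal and keeps all blanked specializations in $H$. Identifying blocks gives every smaller number of blocks. So $u\in H^+=H$, a contradiction. ∎
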